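\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\bt}{{\bar\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The quadratic Gaussian CEO problem with entanglement: the exact high-rate law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quadratic Gaussian CEO problem, many agents observe a Gaussian source through independent Gaussian noises of variance $N$, and each sends one message to a decoder.
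With no restriction on the number of agents or on the blocklength, the least mean square error at a sum rate of $R$ nats per sample is asymptotic to $N/(2R)$ for $R\to\infty$.
We prove that, if the agents and the decoder may share any finite-dimensional entangled state, the least error is instead asymptotic to $\pi^2N/(4R^2)$.
The observations and the messages remain classical.
The converse combines the conditional Entropy Power Inequality with a new bound on the analytic continuation of a quantum measurement smoothed by the heat semigroup.
The matching code is built from a state of free fermions.
\end{abstract}

\section{Introduction}
Let $X$ be a random variable with values in $\mathbb{R}^n$ whose components are independent centered Gaussians of variance $\sigma^2$.
Each of $L$ agents observes
\begin{equation}\label{eq:source}
Y_i=X+\sqrt N\,Z_i\;,\qquad i=1,\,\ldots,\,L\;,
\end{equation}
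where the $Z_i$ are standard Gaussian vectors independent of each other and of $X$.
The agents cannot talk to each other.
Each sends a message to a decoder, the CEO, who outputs an estimate $\hat X$ of $X$.

The quadratic Gaussian CEO problem \cite{BZV,VB} is the following.
Suppose that the messages contain $nR$ nats in total, and let $n$ and $L$ be arbitrary.
How small can the distortion $D=\E\|X-\hat X\|^2/n$ be?
Agents who could pool their data would achieve $D=\sigma^2e^{-2R}$.
Viswanathan and Berger \cite{VB} proved that separate agents achieve only the order $1/R$, and Oohama \cite{Oohama} found the exact trade-off
\begin{equation}\label{eq:classical}
R=\frac12\ln\frac{\sigma^2}{D}+\frac N2\left(\frac1D-\frac1{\sigma^2}\right)\;,
\end{equation}
so that $D\sim N/(2R)$.
The converse rests on the conditional Entropy Power Inequality \cite{Oohama,PTR}.
The same inverse proportionality between error and communication governs distributed estimation of a Gaussian mean \cite{BGMNW}.

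De Palma \cite{DePalma} proved the Entropy Power Inequality for random variables that are conditionally independent given a quantum system.
The application proposed there is a converse theorem for the CEO problem, and for related problems, when the encoders share entanglement.
However, measurements on an entangled state can destroy conditional independence.
The inequality therefore does not by itself decide whether \eqref{eq:classical} survives, nor what should replace it.

\subsection{Our contribution}
Let $D(R)$ be the infimum of the distortion over all $n$, all $L$ and all the codes in which the agents and the CEO share a finite-dimensional quantum state (Definition \ref{defn:code}).
We prove that
\begin{equation}\label{eq:main}
\lim_{R\to\infty}R^2\,D(R)=\frac{\pi^2}{4}\,N
\end{equation}
(Theorems \ref{thm:converse} and \ref{thm:main}).
Entanglement thus lowers the sum rate needed for a small distortion $D$ from $N/(2D)$ to $\frac\pi2\sqrt{N/D}$, and no further.
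We also show that the inequality of \cite{DePalma} does give \eqref{eq:classical} when each agent shares a separate state with the CEO (Proposition \ref{prop:pair}).

The law \eqref{eq:main} resembles the Heisenberg limit of quantum metrology, which is known for distributed sensors \cite{ZZS} and has a sharp form that also contains $\pi$ \cite{GDWB}.
There the resource is the number or the energy of the probes.
Here both are unlimited, the data are classical, and only communication is counted.
Without entanglement, a decay of order $1/R^2$ has been studied for non-regular observation models \cite{VV}, which exclude Gaussian noise.

The converse has to hold uniformly in $n$, in $L$ and in the dimension of the shared state.
We continue the probability of each estimate given $X=x$ to complex values of $x$.
If the estimate is accurate, the Entropy Power Inequality forces this function to fall quickly in real directions, and by subharmonicity it must then grow quickly in imaginary directions.
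We show that an agent who sends $T$ nats contributes at most about $2T/\pi$ to the rate of this growth.
This step uses the heat-flow method for complex hypercontractivity \cite{Janson} and a new inequality for the Hessian of Pisier's operator-valued Schatten norms \cite{Pisier} (Theorem \ref{thm:hess}).
The closest results we know are the Hessian comparison of Qiu and Xiong for ordinary noncommutative $L_q$ norms \cite{QX} and the work of Beigi and King on real hypercontractivity for Pisier's norms \cite{BK}.

In our code each agent imprints a tiny phase, proportional to its observation, on a register held by the CEO.
It is known that weak nonlocal gates can be implemented with resources linear in their strength \cite{CDKL,Berry}.
We construct a one-way implementation whose cost matches the converse, and compress its messages with quantum state redistribution \cite{YD}.

\autoref{sec:codes} defines the codes and treats separate entanglement.
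\autoref{sec:heat} contains the Hessian inequality and its consequence for measurements.
The converse is proven in \autoref{sec:converse} and the code is constructed in \autoref{sec:code}.
\autoref{sec:concl} lists what remains open.

\section{Codes assisted by entanglement}\label{sec:codes}
\subsection{The model}
We write $S$ for both the differential and the von Neumann entropy, $S(\cdot\|\cdot)$ for the relative entropy and $I$ for the mutual information.
A measurement is a positive operator-valued measure.
\begin{defn}\label{defn:code}
A code for \eqref{eq:source} consists of:
\begin{itemize}
\item a state of finite-dimensional systems $A_1,\ldots,A_L,B$, independent of the source and of the noises;
\item for each agent $i$, a measurement $\{E_{i,w}(y)\}_{w=1}^{d_i}$ on $A_i$ that is a Borel function of the observation $y\in\mathbb{R}^n$, and whose outcome $w_i$ is the message;
\item for each $\mathbf w=(w_1,\ldots,w_L)$, a measurement on $B$ with outcome $\hat X\in\mathbb{R}^n$.
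\end{itemize}
Its sum rate is $\frac1n\sum_i\ln d_i$ and its distortion is $\frac1n\E\|X-\hat X\|^2$.
$D(R)$ is the infimum of the distortion over all $n$, $L$ and codes with sum rate at most $R$.
\end{defn}
Rescaling $X$ and the $Y_i$, we set $N=1$ in all the proofs.

\subsection{Separate entanglement}
We recall the result of \cite{DePalma}.
Let $X_1$ and $X_2$ be random variables on $\mathbb{R}^n$ with finite second moments, correlated with a finite-dimensional quantum system $M$ whose conditional state is continuous in their values.
If $I(X_1:X_2|M)=0$, then
\begin{equation}\label{eq:EPI}
\exp\frac{2S(X_1+X_2|M)}{n}\ge\exp\frac{2S(X_1|M)}{n}+\exp\frac{2S(X_2|M)}{n}\;.
\end{equation}
For classical $M$ this is the ordinary conditional Entropy Power Inequality.
\begin{prop}\label{prop:pair}
Let $B=B_1\ldots B_L$, and let the shared state be a product of states of the pairs $A_iB_i$.
Then any code with distortion $D\le\sigma^2$ has sum rate at least \eqref{eq:classical}.
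\end{prop}
\begin{proof}
We follow the classical argument \cite{Oohama,PTR}.
Let $M$ consist of $B$ and the messages, let $Y=(Y_1,\ldots,Y_L)$, and let $\bar Y$ be the average of the $Y_i$.
Put $n\iota=I(X:M)$ and $n\iota'=I(Y:M|X)$.
Since $B$ is independent of $Y$, the sum rate is at least $\iota+\iota'$.
Convolving the $E_{i,w}$ with a narrow Gaussian changes $\iota$ arbitrarily little, so we may assume the continuity needed in \eqref{eq:EPI}.

Given $X=x$ the triples $(Y_i,w_i,B_i)$ are independent.
Iterating \eqref{eq:EPI} and using the arithmetic-geometric mean inequality we get $I(\bar Y:M|X)\le n\iota'/L$.
Next, $X$ is a multiple of $\bar Y$ plus a Gaussian of variance $D_0=\sigma^2/(1+L\sigma^2)$ independent of $Y$ and $M$.
Hence \eqref{eq:EPI} gives
\[
\sigma^2e^{-2\iota}\ge(\sigma^2-D_0)\,e^{-2\iota-2\iota'/L}+D_0\;,
\]
which implies $e^{2\iota}\le1+2\sigma^2\iota'$.
The claim follows from $D\ge\sigma^2e^{-2\iota}$.
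\end{proof}

\section{A Hessian inequality and the heat semigroup at complex points}\label{sec:heat}
Throughout this section $\mathcal B$ is a unital $*$-algebra of matrices, $\mathcal A\subset\mathcal B$ is a unital $*$-subalgebra, $\tr$ is the trace normalized by $\tr1=1$, and $\mathcal E:\mathcal B\to\mathcal A$ is the trace-preserving conditional expectation.
We fix
\begin{equation}\label{eq:param}
0<\theta\le\frac14\;,\qquad q\ge\frac1\theta\;,\qquad K=\frac{2}{\sin\pi\theta}+5\sqrt q\;,
\end{equation}
and define $\bt=1-\theta$, $1/p=\bt$ and $1/r=\bt-1/q$, so that $1<p<r$.

\subsection{Restriction to a subalgebra}
For a positive definite $\rho\in\mathcal B$ and a real function $f$, let
\[
T_\rho\,x=\tfrac12[\ln\rho,x]\;,\qquad
\langle x,f\,y\rangle_\rho=\re\tr\left[x^\dagger\rho^{1/2}\,(f(T_\rho)y)\,\rho^{1/2}\right]\;.
\]
In an eigenbasis of $\rho$ this is the normalized sum of $\sqrt{\rho_j\rho_k}\,f(t_{jk})\re(\bar x_{jk}y_{jk})$, where $t_{jk}=\frac12\ln(\rho_j/\rho_k)$.
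We abbreviate $\langle x,f\,x\rangle_\rho$ to $f[x]_\rho$.
We will use the following functions of $t$, extended by continuity to $t=0$:
\[
\sh_\lambda=\sinh\lambda t\;,\quad\ch_\lambda=\cosh\lambda t\;,\quad
f_\lambda=\frac{\sh_\lambda}{\sh_{1-\lambda}}\;,\quad g_\theta=\frac{\ch_\theta}{\ch_\bt}\;,\quad
\chi=\frac{\sh_1}{\sh_\bt\,\ch_\bt}\;.
\]
We have $\chi=f_\theta+g_\theta$.
The concavity of $\tanh$ and the convexity of $\sinh$ on $[0,\infty)$ give
\begin{equation}\label{eq:elem}
f_\theta\le g_\theta\;,\qquad\chi\le2g_\theta\;,\qquad\chi\le\frac{f_\theta}{\theta}\le\frac{f_{\theta+1/q}}{\theta+1/q}\;.
\end{equation}
The map $H_\rho=i\tanh(T_\rho/2)$ preserves Hermiticity.
\begin{lem}\label{lem:sub}
Let $\rho_1=\mathcal E\rho$ and $\alpha\in\mathcal A$. Then
\begin{equation}\label{eq:sub}
\frac{\sh_1^2}{\sh_\theta\,\sh_\bt}\big[(H_\rho-H_{\rho_1})\alpha\big]_\rho\le\frac{4}{\sin^2\pi\theta}\left(f_\theta[\alpha]_{\rho_1}-f_\theta[\alpha]_\rho\right)\;.
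\end{equation}
In particular, $f_\theta[\alpha]_\rho\le f_\theta[\alpha]_{\rho_1}$.
\end{lem}
\begin{proof}
We start from a variational principle of the kind used in \cite{Kosaki,CV}.
For $v\in\mathbb{R}$ consider the function of $x\in\mathcal B$
\begin{align*}
&\tfrac12e^{v}\tr\rho(\alpha+x)^\dagger(\alpha+x)+\tfrac12e^{-v}\tr\rho(\alpha-x)(\alpha-x)^\dagger\\
&\qquad=\sech(t-v)[\alpha]_\rho+\cosh(t-v)\big[x-\tanh(T_\rho-v)\alpha\big]_\rho\;.
\end{align*}
For $x\in\mathcal A$ it does not change if $\rho$ is replaced by $\rho_1$.
Choosing $x=\tanh(T_{\rho_1}-v)\alpha$ and putting $e_v=\tanh(T_\rho-v)\alpha-x$, we obtain
\begin{equation}\label{eq:gap}
\cosh(t-v)[e_v]_\rho=\sech(t-v)[\alpha]_{\rho_1}-\sech(t-v)[\alpha]_\rho\;.
\end{equation}
A bounded holomorphic function on $|\im t|\le\pi/2$ that is real on $\mathbb{R}$ satisfies the Poisson formula
\[
f(t)=\int_{\mathbb{R}}w(v)\sech(t-v)\,\dd v\;,\qquad w(v)=\frac1\pi\re f\left(v+\frac{i\pi}2\right)\;.
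\]
For $f=\tanh(t/2)$ we have $w=\tanh(v)/\pi$, and therefore
\[
(H_\rho-H_{\rho_1})\alpha=i\int\nu(v)\,e_v\,\dd v\;,\qquad\nu(v)=\frac{1}{\pi\cosh v}\;.
\]
For $f=f_\theta$ and $f=\sh_\theta\sh_\bt/\sh_1^2$ the weights are, respectively,
\[
w_1=\frac{\sin\pi\theta}{\pi}\frac{\cosh v}{\cosh2\bt v+\cos\pi\theta}\;,\qquad
w_2=\frac{\sin\pi\theta}{2\pi}\frac{\cosh(1-2\theta)v}{\cosh^2v}\;.
\]
Since $\cosh2\bt v+\cos\pi\theta\le2\cosh^2\bt v\le2\cosh v\cosh(1-2\theta)v$, we have $\nu^2\le4w_1w_2/\sin^2\pi\theta$.
For each matrix entry, with $t=t_{jk}$, the Cauchy--Schwarz inequality now gives
\[
\left|\int\nu\,(e_v)_{jk}\,\dd v\right|^2\le\frac{4}{\sin^2\pi\theta}\,\frac{\sh_\theta\sh_\bt}{\sh_1^2}\int w_1(v)\cosh(t-v)\,|(e_v)_{jk}|^2\,\dd v\;.
\]
The claim follows by summing over the entries and using \eqref{eq:gap}.
\end{proof}

\subsection{The Hessian inequality}
For $Q\in\mathcal B$ let
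\begin{equation}\label{eq:Phi}
\Phi(Q)=\max_{a,\,b\in\mathcal A}\left(\frac1p\tr|aQb|^p-\frac{\tr|a|^{2r}+\tr|b|^{2r}}{2r}\right)\;.
\end{equation}
Since $r>p$ the maximum is attained, and we may take $a,b\ge0$.
The function $\Phi$ is convex and homogeneous of degree $q$.
Up to normalization, $(q\Phi)^{1/q}$ is Pisier's norm with exponents $(q,p)$ \cite{Pisier}.
We write $\Phi''[\dot Q]$ for the second derivative of $\Phi(Q+\epsilon\dot Q)$ in the real variable $\epsilon$ at $\epsilon=0$.
\begin{thm}[Hessian inequality]\label{thm:hess}
$\Phi$ is smooth near any invertible $Q$, and there
\begin{equation}\label{eq:hess}
\Phi''[i\dot Q]\le K^2\,\Phi''[\dot Q]\qquad\text{for any }\dot Q\in\mathcal B\;.
\end{equation}
\end{thm}
\begin{proof}
\emph{The maximizers.}
Let $a,b\ge0$ attain the maximum.
Both are invertible.
Otherwise, adding $\epsilon$ on their kernels would decrease no singular value of $aQb$ and would raise the smallest from $0$ to at least a constant times $\epsilon^2$.
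This gains order $\epsilon^{2p}$ and costs $O(\epsilon^{2r})$.

Write $aQb=UZ$ with $U$ unitary and $Z>0$, and let $\rho=Z^p$.
Stationarity under $a\mapsto e^{\epsilon\alpha}a$ and $b\mapsto be^{\epsilon\beta}$ with Hermitian $\alpha,\beta\in\mathcal A$ reads
\begin{equation}\label{eq:stat}
\mathcal E(U\rho U^\dagger)=a^{2r}\;,\qquad\mathcal E\rho=b^{2r}\;.
\end{equation}
From now on we write $\alpha$ for $U^\dagger\alpha U$.
Then $\alpha\in\mathcal A_1=U^\dagger\mathcal AU$ and $\beta\in\mathcal A_2=\mathcal A$, and the conditional expectations of $\rho$ onto these algebras are $\rho_1=U^\dagger a^{2r}U$ and $\rho_2=b^{2r}$.
Forms without a subscript refer to $\rho$.

\emph{The second variation.}
Define Hermitian $\xi_1,\xi_2$ by $U^\dagger a\dot Qb=Z^{1/2}\xi Z^{1/2}$ and $\xi=\xi_1+i\xi_2$.
We have to expand
\[
e^{\epsilon\alpha}\left(Z+\epsilon Z^{1/2}\xi Z^{1/2}\right)e^{\epsilon\beta}=Z+\epsilon Z^{1/2}(\delta_++\delta_-)Z^{1/2}+\epsilon^2\delta_2+O(\epsilon^3)\;,
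\]
where $\delta_+=\ch_\bt(T_\rho)(\alpha+\beta)+\xi_1$ is Hermitian and $\delta_-=-\sh_\bt(T_\rho)(\alpha-\beta)+i\xi_2$ is anti-Hermitian.
The second derivative of $\frac1p\tr|\cdot|^p$ along such a curve is
\[
f_\theta[\delta_+]+g_\theta[\delta_-]+2\re\tr Z^{p-1}\delta_2\;.
\]
For $\delta_-=0$ this is the usual formula with divided differences.
The general case reduces to it by multiplying the curve on both sides by the unitary $e^{-\epsilon Y}$, where $YZ+ZY=Z^{1/2}\delta_-Z^{1/2}$.
In an eigenbasis of $Z$ we find
\begin{align*}
2\re\tr Z^{p-1}\delta_2&=\ch_\theta\ch_\bt[\alpha+\beta]+\sh_\theta\sh_\bt[\alpha-\beta]\\
&\quad+2\langle\alpha+\beta,\ch_\theta\,\xi_1\rangle-2\langle\alpha-\beta,\sh_\theta\,i\xi_2\rangle\;.
\end{align*}
By the addition formula for $\sinh$, the second derivative is thus
\begin{equation}\label{eq:second}
\mathcal Q_0(\xi)+2\ell_\xi(\alpha,\beta)+\frac{\sh_1\ch_\bt}{\sh_\bt}[\alpha+\beta]+\frac{\sh_1\sh_\bt}{\ch_\bt}[\alpha-\beta]\;,
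\end{equation}
where
\[
\mathcal Q_0(\xi)=f_\theta[\xi_1]+g_\theta[\xi_2]\;,\quad
\ell_\xi(\alpha,\beta)=\Big\langle\alpha+\beta,\frac{\sh_1}{\sh_\bt}\,\xi_1\Big\rangle-\Big\langle\alpha-\beta,\frac{\sh_1}{\ch_\bt}\,i\xi_2\Big\rangle\;.
\]
Note that $\sh_1\coth((1-\lambda)t)=\ch_1+f_\lambda$.
The computation leading to \eqref{eq:second} holds for any exponent.
With $2r$ in place of $p$ and $\beta=\xi=0$, it shows that the term $\frac1{2r}\tr|a|^{2r}$ has second derivative $2(\ch_1+f_{\theta+1/q})[\alpha]_{\rho_1}$, and similarly for $b$.
Moreover, $\ch_1[\alpha]_{\rho_1}=\tr\rho\alpha^2=\ch_1[\alpha]$.
The second derivative of the function maximized in \eqref{eq:Phi} is therefore $\mathcal Q_0+2\ell_\xi-\mathcal N$, with
\[
\mathcal N(\alpha,\beta)=\chi[\alpha-\beta]+2\left(f_{\theta+1/q}[\alpha]_{\rho_1}-f_\theta[\alpha]\right)+2\left(f_{\theta+1/q}[\beta]_{\rho_2}-f_\theta[\beta]\right)\;.
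\]
Let $\mathcal M(\alpha,\beta)=(f_{\theta+1/q}[\alpha]_{\rho_1}+f_{\theta+1/q}[\beta]_{\rho_2})/(\theta+1/q)$.
By \eqref{eq:elem} and Lemma \ref{lem:sub}, the three terms of $\mathcal N$ are nonnegative and
\begin{equation}\label{eq:NM}
\chi[\alpha\pm\beta]\le2\mathcal M\;,\qquad\frac2q\,\mathcal M\le\mathcal N\le3\mathcal M\;.
\end{equation}
Hence every maximizer is nondegenerate.

The function $(A,B)\mapsto\tr|A^{1/(2r)}QB^{1/(2r)}|^p$ is jointly concave on positive definite matrices whenever $r\ge1$ and $0<p\le r$ \cite{Hiai}, \cite[Theorem 1.1]{Zhang}.
In the variables $(a^{2r},b^{2r})$ the maximizers then form a convex set of isolated points, so there is only one.
By the implicit function theorem $\Phi$ is smooth near $Q$, and
\begin{equation}\label{eq:Q}
\Phi''[\dot Q]=\mathcal Q(\xi):=\mathcal Q_0(\xi)+\sup_{\alpha,\,\beta}\frac{\ell_\xi(\alpha,\beta)^2}{\mathcal N(\alpha,\beta)}\;.
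\end{equation}

\emph{Multiplication by $i$.}
Fix $\alpha,\beta$ and write $\mathcal Q=\mathcal Q(\xi)$, $\mathcal N=\mathcal N(\alpha,\beta)$.
The formula for $\ell_\xi$ makes sense for all Hermitian arguments in $\mathcal B$.
We put $x_1=(H_\rho-H_{\rho_1})\alpha$ and $x_2=(H_\rho-H_{\rho_2})\beta$, and split
\begin{equation}\label{eq:split}
\ell_{i\xi}(\alpha,\beta)=\ell_\xi(x_1,-x_2)+\ell_\xi(H_{\rho_1}\alpha,-H_{\rho_2}\beta)+\mathcal R\;.
\end{equation}
Since $i\xi=-\xi_2+i\xi_1$, the remainder is
\[
\mathcal R=-\Big\langle\alpha+\beta,\chi\,\frac{\ch_{1/2-\theta}}{\ch_{1/2}}\,\xi_2\Big\rangle-\Big\langle\alpha-\beta,\chi\,\frac{\sh_{1/2-\theta}}{\ch_{1/2}}\,i\xi_1\Big\rangle\;.
\]
Both fractions have modulus at most one.
We have $\chi[\alpha+\beta]\le q\mathcal N$, $\chi[\xi_2]\le2\mathcal Q$, $\chi[\alpha-\beta]\le\mathcal N$ and $\chi[\xi_1]\le q\mathcal Q$.
Hence $|\mathcal R|\le(\sqrt2+1)\sqrt{q\mathcal Q\mathcal N}$.

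The map $H_{\rho_j}$ preserves $\mathcal A_j$ and does not increase $\mathcal M$.
By \eqref{eq:NM} and \eqref{eq:Q}, the second term of \eqref{eq:split} has modulus at most $\sqrt{3q\mathcal Q\mathcal N/2}$.

For the first term we use the Cauchy--Schwarz inequality, then $\sh_\theta\sh_\bt\le\ch_\theta\ch_\bt$ with the parallelogram identity, and finally Lemma \ref{lem:sub}:
\begin{align*}
\ell_\xi(x_1,-x_2)^2&\le\mathcal Q\left(\frac{\sh_1^2}{\sh_\theta\sh_\bt}[x_1-x_2]+\frac{\sh_1^2}{\ch_\theta\ch_\bt}[x_1+x_2]\right)\\
&\le2\mathcal Q\sum_{j=1}^2\frac{\sh_1^2}{\sh_\theta\sh_\bt}[x_j]\le\frac{4\,\mathcal Q\mathcal N}{\sin^2\pi\theta}\;.
\end{align*}
Also $\mathcal Q_0(i\xi)\le q\mathcal Q$ by \eqref{eq:elem}.
Since $\sqrt2+1+\sqrt{3/2}+1<5$, we conclude that $\sqrt{\mathcal Q(i\xi)}\le K\sqrt{\mathcal Q}$.
\end{proof}

\subsection{Measurements at complex points}
Let $\{E_w(y)\}_{w=1}^d$ be the measurement of one agent.
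Its evolution under the heat semigroup for time $v>0$ is
\begin{equation}\label{eq:M}
M^{(v)}_w(z)=\int_{\mathbb{R}^n}E_w(y)\,\exp\left(-\frac{\sum_j(y_j-z_j)^2}{2v}\right)\frac{\dd y}{(2\pi v)^{n/2}}\;,
\end{equation}
an entire function of $z\in\mathbb{C}^n$.
We write $M_w=M^{(1)}_w$.
For real $x$, $\{M_w(x)\}$ is the effective measurement of the agent given $X=x$.
The next theorem dominates $M_w(z)$ by positive operators whose sum is not much larger than the identity.
\begin{thm}\label{thm:heat}
Let $0<s\le1/(K+1)$.
There are locally bounded Borel functions $W_w(z)\ge1/d$ on $\mathbb{C}^n$ such that
\begin{equation}\label{eq:block}
\begin{pmatrix}W_w(z)&M_w(z)\\M_w(z)^\dagger&W_w(z)\end{pmatrix}\ge0
\end{equation}
and, for any $x\in\mathbb{R}^n$ and a standard Gaussian vector $u$,
\begin{equation}\label{eq:moment}
\E\tr\Big(\sum_wW_w(x+isu)\Big)^q\le\left(3d^{\,\theta}\right)^q\;.
\end{equation}
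\end{thm}
\begin{proof}
Let $\mathcal B$ be the algebra of $d$-tuples of operators on the system of the agent, and let $\mathcal A$ consist of the constant tuples, so that $\mathcal EQ=\frac1d\sum_wQ_w$.
Put $Q^{(v)}(z)=(d\,M^{(v)}_w(z))_w$.

\emph{Real points.}
For real $z$ we have $0\le Q\le d$ and $\mathcal EQ=1$.
For $a\ge0$ the Araki--Lieb--Thirring inequality gives $\tr(aQa)^p\le\tr a^{2p}Q^p\le d^{p-1}\tr a^{2p}$.
With $\lambda=\frac12(\tr a^{2r}+\tr b^{2r})$, H\"older's inequality then gives $\tr|aQb|^p\le d^{p-1}\lambda^{p/r}$.
Maximizing over $\lambda$ in \eqref{eq:Phi},
\begin{equation}\label{eq:real}
q\,\Phi(Q)\le d^{\,\theta q}\;.
\end{equation}

\emph{The flow.}
The singular elements of $\mathcal B$ form an algebraic set of real codimension two, so almost every line in a given direction avoids them.
By Fubini's theorem, \eqref{eq:hess} holds in the sense of distributions for each $\dot Q$.
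It therefore holds everywhere for the convolution $\Phi_\epsilon$ of $\Phi$ with a nonnegative smooth bump function.
Let $y$ be a standard Gaussian vector independent of $u$, and for $0\le t\le1$ let
\[
\phi(t)=\E\,\Phi_\epsilon\left(Q^{(v(t))}\big(x+Ks\sqrt{1-t}\,y+is\sqrt t\,u\big)\right)\;,
\]
where $v(t)=1-(1-t)(K^2+1)s^2$.
Since $v(0)>0$ and $v(t)\ge t$, the function $Q$ and its derivatives are bounded at these points by a polynomial in $\|u\|$ times $e^{s^2\|u\|^2/2}$.
The function $\Phi_\epsilon$ and its derivatives are $O(1+\|Q\|^q)$, and $(q+2)s^2<1$.
We may thus differentiate under the expectation and integrate by parts.
The terms with the first derivative of $\Phi_\epsilon$ cancel by the heat equation $\partial_vQ=\frac12\nabla^2Q$, leaving
\[
\phi'(t)=\frac{s^2}{2}\sum_{j=1}^n\E\left(\Phi_\epsilon''[i\,\partial_jQ]-K^2\,\Phi_\epsilon''[\partial_jQ]\right)\le0\;.
\]
Removing the convolution and using \eqref{eq:real} at $t=0$, we get
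\begin{equation}\label{eq:imag}
\E\,q\,\Phi\left(Q^{(1)}(x+isu)\right)\le d^{\,\theta q}\;.
\end{equation}

\emph{Domination.}
For invertible $Q$, let $a,b,U,Z$ be as in the proof of Theorem \ref{thm:hess}, and put $Q^+=a^{-1}UZU^\dagger a^{-1}$ and $Q^-=b^{-1}Zb^{-1}$.
The operator Jensen inequality and \eqref{eq:stat} give $\mathcal EQ^-\le b^{-1}(\mathcal EZ^p)^{1/p}b^{-1}=b^{2r/q}$, and likewise $\mathcal EQ^+\le a^{2r/q}$.
Also $\tr a^{2r}=\tr b^{2r}=\tr Z^p=q\Phi(Q)$.
Hence
\[
\begin{pmatrix}Q^+&Q\\Q^\dagger&Q^-\end{pmatrix}\ge0\;,\qquad\tr(\mathcal EQ^\pm)^q\le q\,\Phi(Q)\;.
\]
These conditions are closed and keep $Q^\pm$ locally bounded.
They can therefore be met for every $Q$, with a Borel choice of $Q^\pm$.
For $Q=Q^{(1)}(z)$ take $W_w=(Q_w^++Q_w^-+1)/d$.
Then \eqref{eq:moment} follows from \eqref{eq:imag} and the triangle inequality.
\end{proof}

\section{The converse}\label{sec:converse}
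The bound \eqref{eq:moment} controls a trace, while the shared state can be arbitrary.
We will remove the few large eigenvalues with the following lemma.
Let $\Omega\subsetneq\mathbb{C}$ be a simply connected domain containing $0$, with harmonic measure $\omega$ at $0$.
Boundary values are understood through a conformal map from the unit disc.
\begin{lem}\label{lem:cut}
Let $M(\zeta)$ be a bounded holomorphic matrix function on $\Omega$ with $0<M(0)\le1$.
Let $W'\le W$ be positive matrix functions on the boundary, bounded and with bounded inverses, such that $W$ and $M$ satisfy \eqref{eq:block}.
Put $\ell=\int(\tr\ln W-\tr\ln W')\,\dd\omega$.
Then there are bounded holomorphic $\alpha,\beta$ with $\alpha\alpha^\dagger=\beta^\dagger\beta=W'$ on the boundary, and a matrix $M'$, such that
\[
0\le M'\le M(0)\;,\qquad\tr(M(0)-M')\le2\ell\;,\qquad M'\le2\,(\alpha\alpha^\dagger)(0)\,\#\,(\beta^\dagger\beta)(0)\;,
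\]
where $\#$ is the matrix geometric mean.
\end{lem}
\begin{proof}
We use two standard facts.
First, a bounded positive matrix function on the circle with bounded inverse can be written both as $\alpha\alpha^\dagger$ and as $\beta^\dagger\beta$, with $\alpha^{\pm1}$ and $\beta^{\pm1}$ bounded and holomorphic in the disc \cite{WM}.
Second, $A\#B$ is the largest Hermitian $X$ with $\left(\begin{smallmatrix}A&X\\X&B\end{smallmatrix}\right)\ge0$.
It is monotone, multiplicative under tensor products and at most $(A+B)/2$, and its determinant is $\sqrt{\det A\det B}$ \cite[Chapter 4]{Bhatia}.

Let $\alpha_0,\beta_0$ factor $W$ and let $\alpha,\beta$ factor $W'$.
Let $G_0$ and $G$ be the corresponding geometric means at $\zeta=0$.
The functions $\alpha_0^{-1}M\beta_0^{-1}$, $\alpha_0^{-1}\alpha$ and $\beta\beta_0^{-1}$ are contractions on the boundary, hence at $0$.
Thus $M(0)\le G_0$ and $G\le G_0$.
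The logarithm of the modulus of the determinant of each factor is bounded and harmonic, so $\tr\ln G_0-\tr\ln G=\ell$.
At most a fraction $\ell/\ln2\le2\ell$ of the eigenvalues of $G_0^{-1/2}GG_0^{-1/2}$ can then be smaller than $1/2$.
Consequently, at most this fraction of the eigenvalues of $2G-M(0)$ is negative.
Take
\[
M'=M(0)^{1/2}\min\left(1,\,2M(0)^{-1/2}\,G\,M(0)^{-1/2}\right)M(0)^{1/2}\;.
\]
Then $M'\le2G$, and $M(0)-M'$ lies between $0$ and $1$ and has relative rank at most $2\ell$.
\end{proof}

\begin{thm}[converse]\label{thm:converse}
For any $\epsilon>0$ there is $R_0$, depending only on $\epsilon$ and $\sigma^2/N$, such that for $R\ge R_0$ every code with sum rate at most $R$ satisfies
\begin{equation}\label{eq:converse}
\frac{\E\|X-\hat X\|^2}{n}\ge\frac1{2\pi e}\exp\frac{2S(X|\hat X)}{n}\ge(1-\epsilon)\,\frac{\pi^2N}{4R^2}\;.
\end{equation}
\end{thm}
\begin{proof}
The first inequality holds because Gaussians maximize the entropy.
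The middle term equals $\sigma^2e^{-2\iota}$, where $\iota=I(X:\hat X)/n$.
The mutual information is the supremum over finite quantizations of $\hat X$, so we may assume that $\hat X$ takes finitely many values.
We discard the agents with $d_i=1$ and give a purification of the shared state to the CEO.
Fix $\theta$ and $q$ as in \eqref{eq:param}, and define $\eta$ by
\begin{equation}\label{eq:eta}
\sigma\sinh\eta=s=\frac1{K+1}\;.
\end{equation}

\emph{Step 1: flat marginals.}
Run $k$ independent copies of the code.
Project each $A_i^{\otimes k}$ onto the eigenvalues of its marginal that lie within a factor $\exp(k^{2/3})$ of $e^{-kS(A_i)}$, normalize the state, and compress the measurements to these subspaces.
Let each agent also replace its message by a uniformly random one with probability $1/k$.
From now on $n$, $d_i$ and $A_i$ refer to this new code, and asymptotic notation refers to $k\to\infty$ with the original code fixed.

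The sum rate is unchanged, and each $d_i$ grows exponentially with $n$.
The new pure state $\psi$ has marginals
\begin{equation}\label{eq:flat}
\psi_{A_i}\le\frac{e^{o(n)}}{\dim A_i}\;,\qquad\ln\dim A_i=O(n)\;.
\end{equation}
The estimate takes $J=e^{O(n)}$ values.
The modifications change its law given $X=x$ by $o(1)$ in total variation, uniformly in $x$, so $I(X:\hat X)/n\to\iota$.
If $\{F_{v|\mathbf w}\}_v$ is the measurement of the CEO, this law is
\begin{equation}\label{eq:P}
P(v|x)=\sum_{\mathbf w}\langle\psi|\bigotimes_iM_{i,w_i}(x)\otimes F_{v|\mathbf w}|\psi\rangle\;.
\end{equation}

\emph{Step 2: a random complex curve.}
Let $X'$ be a copy of $X$ independent of $X$ and $\hat X$, and let $X_\zeta=X\cos\zeta+X'\sin\zeta$.
For real $t$,
\[
X_{t\pm i\eta}=X_t\cosh\eta\pm i\,X_{t+\pi/2}\sinh\eta\;.
\]
The real and imaginary parts are independent, and the latter is $s$ times a standard Gaussian vector, so \eqref{eq:moment} applies.
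Fix $t_0>0$ and let
\[
\Omega=\{|\im\zeta|<\eta\}\setminus\{t\in\mathbb{R}:|t|\ge t_0\}\;.
\]
Its boundary consists of two slits and two lines.

Consider one agent and omit its index.
On the slits put $W_w=W'_w=M_w(X_\zeta)$, which is at least $1/(kd)$.
On the lines let $W_w=W_w(X_\zeta)$ be given by Theorem \ref{thm:heat}, and put
\[
\Sigma=\sum_wW_w\ge1\;,\qquad\Lambda=3d^{\,\theta+2/q}\;,\qquad\mu=\tr(\Sigma/\Lambda)^q\;,
\]
so that $\E\mu\le d^{-2}$.
The spectral projector $\Pi$ of $\Sigma$ on $(\Lambda,\infty)$ has $\tr\Pi\le\min(1,\mu)$.
Let $\Pi_w$ project onto the range of $W_w^{1/2}\Pi$, and let
\[
W'_w=W_w^{1/2}(1-\Pi_w)W_w^{1/2}+W_w^{1/2}\,\Pi_w\,W_w^{1/2}/\|\Sigma\|\le W_w\;.
\]
The first term annihilates $\Pi$, so it is at most $(1-\Pi)W_w(1-\Pi)$.
Hence
\begin{equation}\label{eq:sumW}
\sum_wW'_w\le\Lambda+1\le4d^{\,\theta+2/q}\;.
\end{equation}
Since $\|\Sigma\|^q\le\mu\,\Lambda^q\dim A$, we also have
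\[
\tr\ln W_w-\tr\ln W'_w=\tr\Pi\,\ln\|\Sigma\|\le O(n)\,\mu\;.
\]
For each value of $X$ and $X'$, apply Lemma \ref{lem:cut} to $\zeta\mapsto M_w(X_\zeta)$.
By \eqref{eq:flat}, the resulting $M'_w\le M_w(X)$ satisfy
\begin{equation}\label{eq:loss}
\E\sum_w\langle\psi|M_w(X)-M'_w|\psi\rangle\le e^{o(n)}\,d\cdot d^{-2}=o(1)\;.
\end{equation}

\emph{Step 3: subharmonicity.}
Define $P'(v)$ and $\tilde P(v|\zeta)$ by \eqref{eq:P}, with $M'_{i,w_i}$ and $W'_{i,w_i}(\zeta)$, respectively, in place of $M_{i,w_i}(x)$.
With $\alpha_{\mathbf w}=\bigotimes_i\alpha_{i,w_i}$ and $\beta_{\mathbf w}=\bigotimes_i\beta_{i,w_i}$, Lemma \ref{lem:cut} and the properties of $\#$ give
\[
\bigotimes_iM'_{i,w_i}\le2^{L-1}\left(\alpha_{\mathbf w}\alpha_{\mathbf w}^\dagger+\beta_{\mathbf w}^\dagger\beta_{\mathbf w}\right)(0)\;.
\]
The vector $\bigoplus_{\mathbf w}(\beta_{\mathbf w}(\zeta)\otimes F_{v|\mathbf w}^{1/2})\psi$ is bounded and holomorphic, and the same vector with $\alpha_{\mathbf w}^\dagger$ in place of $\beta_{\mathbf w}$ is antiholomorphic.
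The logarithms of their norms are subharmonic, and on the boundary both have squared norm $\tilde P(v|\zeta)$.
Therefore
\begin{equation}\label{eq:subh}
\ln P'(v)\le L\ln2+\int\ln\tilde P(v|\zeta)\,\dd\omega(\zeta)\;.
\end{equation}
Let
\[
\Xi(\zeta)=\ln\frac{\tilde P(\hat X|\zeta)+1/J}{P(\hat X|X)}\ge-\ln J=-O(n)\;.
\]
We have $P'(v)\le P(v|X)$, and \eqref{eq:loss} gives $\E\sum_v(P(v|X)-P'(v))=o(1)$.
With probability $1-o(1)$ we thus have $P'(\hat X)\ge P(\hat X|X)/2$, and then $\int\Xi\,\dd\omega\ge-(L+1)\ln2$ by \eqref{eq:subh}.
It follows that
\begin{equation}\label{eq:mean}
\int\E\,\Xi(\zeta)\,\dd\omega(\zeta)\ge-o(n)\;.
\end{equation}

\emph{Step 4: the Entropy Power Inequality.}
On the lines, Jensen's inequality and \eqref{eq:sumW} give
\[
\E\,\Xi\le\ln\Big(1+\prod_i4d_i^{\,\theta+2/q}\Big)\le(\theta+2/q)\,nR+O(1)\;.
\]
On the slits $\tilde P(v|t)=P(v|X_t)$, and $\frac12(P(v|X_t)+1/J)$ is a probability distribution in $v$ that depends only on $X_t$.
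By the positivity of the relative entropy, and because $S(X_t)=S(X)$,
\[
\E\,\Xi(t)\le\ln2+S(\hat X|X)-S(\hat X|X_t)=\ln2+S(X|\hat X)-S(X_t|\hat X)\;.
\]
Whatever the shared state, $X$ and $X'$ are conditionally independent given $\hat X$.
So \eqref{eq:EPI} applies and yields
\[
\limsup_{k\to\infty}\frac{\E\,\Xi(t)}{n}\le-\frac12\ln\left(1+\kappa^2\sin^2t\right)\;,\qquad\kappa^2=e^{2\iota}-1\;,
\]
uniformly in $t$.

The map $\tau=\tanh(\pi\zeta/2\eta)$ sends $\Omega$ onto the plane minus the real $\tau$ with $|\tau|\ge\tau_0=\tanh(\pi t_0/2\eta)$, and sends the lines to $|\tau|>1$.
Under $\omega$ the variable $\tau_0/\tau$ has the arcsine law on $[-1,1]$.
The lines thus have mass $\frac2\pi\arcsin\tau_0$, and on the slits the density of $\tau$ is at least $\tau_0/(\pi\tau^2)$.
Insert these bounds in \eqref{eq:mean}, let $k\to\infty$, divide by $2\tau_0/\pi$ and let $t_0\to0$.
We find that the original code satisfies
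\begin{equation}\label{eq:sumrule}
\frac12\int_0^1\ln\left(1+\kappa^2\sin^2\Big(\frac{2\eta}{\pi}\operatorname{artanh}\tau\Big)\right)\frac{\dd\tau}{\tau^2}\le\left(\theta+\frac2q\right)R\;.
\end{equation}
This inequality involves the code only through $\kappa$ and $R$.

Substitute $\tau=x/\kappa$.
By Fatou's lemma and $\int_0^\infty\ln(1+x^2)\,x^{-2}\,\dd x=\pi$, the left-hand side is at least $(\eta-o(1))\kappa$ for $\kappa\to\infty$.
The supremum $\kappa(R)$ of $\kappa$ over the codes with sum rate at most $R$ therefore obeys
\[
\limsup_{R\to\infty}\frac{\kappa(R)}{R}\le\frac{\theta+2/q}{\eta}\;.
\]
Finally choose $q=\theta^{-3/2}$ and let $\theta\to0$.
By \eqref{eq:param} and \eqref{eq:eta}, $\eta\sim\pi\theta/(2\sigma)$, so the right-hand side tends to $2\sigma/\pi$.
Since $\sigma^2e^{-2\iota}=\sigma^2/(1+\kappa^2)$, this proves \eqref{eq:converse}.
\end{proof}

\section{A code that attains the converse}\label{sec:code}
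\subsection{The elementary state}
Let $\rho\ge0$ have eigenvalues $\lambda_j$, let $\dot\rho$ be Hermitian, and let $\Tr$ be the unnormalized trace.
For $0\le w<1$ define
\begin{align}
J_w(\rho,\dot\rho)&=\sup_x\left(2\re\Tr x^\dagger\dot\rho-\frac{1+w}2\Tr\rho xx^\dagger-\frac{1-w}2\Tr\rho x^\dagger x\right)\nonumber\\
&=\sum_{j,k}\frac{2|\dot\rho_{jk}|^2}{(\lambda_j+\lambda_k)(1-w^2\nu_{jk}^2)}\;,\qquad\nu_{jk}=\frac{\lambda_j-\lambda_k}{\lambda_j+\lambda_k}\;,\label{eq:Jw}
\end{align}
omitting the terms with $\dot\rho_{jk}=0$.
$J_w$ is decreasing in $\rho$, and for invertible $\rho$ it is at most $\Tr\dot\rho\,\rho^{-1}\dot\rho$.
Its integral $J=\int_0^1J_w\,\dd w$ is the Kubo--Mori Fisher information \cite{Petz}: for an invertible state $\rho$ and a traceless $\dot\rho$,
\begin{equation}\label{eq:KM}
S(\rho+\epsilon\dot\rho\,\|\,\rho)=\tfrac12\epsilon^2J(\rho,\dot\rho)+O(\epsilon^3)\;.
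\end{equation}
\begin{lem}\label{lem:state}
For each odd $m\ge3$ there are finite-dimensional systems $A$ and $B$, a qubit $C$, a pure state $\psi$ of $ACB$, and Hermitian unitaries $U$ on $AC$ and $V$ on $CB$ with the following properties.
\begin{enumerate}
\item $UV=-VU$, $iUV\psi=\psi$ and $\langle\psi|U|\psi\rangle=\langle\psi|V|\psi\rangle=0$.
Of the four Pauli operators on $C$, two commute and two anticommute with $V$.
\item The marginals $\psi_{AC}$ and $\psi_B$ are invertible.
\item With $\varrho=(1-\sqrt{1-w^2})/(1+\sqrt{1-w^2})$,
\begin{align}
J_w(\psi_{AC},\{U,\psi_{AC}\})&=\frac4{\sqrt{1-w^2}}\,\frac{1-\varrho^m}{1+\varrho^m}\;,\label{eq:JAC}\\
J_w(\psi_{CB},\{V,\psi_{CB}\})&=\frac4{\sqrt{1-w^2}}\,\frac{1+\varrho^m}{1-\varrho^m}\;.\label{eq:JCB}
\end{align}
\end{enumerate}
\end{lem}
\begin{proof}
Take a row of $m+1$ qubits: first $(m-1)/2$ forming $A$, then $C$, then $(m+1)/2$ forming $B$.
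Label their Jordan--Wigner Majorana operators $\gamma_1,\ldots,\gamma_{m-1}$ for $A$, then $\gamma_0,\gamma'$ for $C$, and $\gamma_m,\ldots,\gamma_{2m-1},\gamma''$ for $B$.
Let $\Gamma$ be the antisymmetric part of the cyclic shift on $\mathbb{R}^m$, and let
\[
G=i\begin{pmatrix}\Gamma&\sqrt{1+\Gamma^2}\\-\sqrt{1+\Gamma^2}&-\Gamma\end{pmatrix}\;,
\]
with indices $0,\ldots,2m-1$.
Then $G=G^\dagger=-G^T$ and $G^2=1$.
Hence there is a pure fermionic Gaussian state $\psi$ with $\langle\gamma_j\gamma_k\rangle=\delta_{jk}+G_{jk}$ and $i\gamma'\gamma''\psi=\psi$ (see e.g.\ \cite{Bravyi}).
Let $\mathcal P$ be the parity operator, with the sign for which $\mathcal P\psi=\psi$.
Put $U=\gamma_0$ and $V=-i\gamma_0\mathcal P$.
In terms of Pauli operators, $U=\mathsf Z_A\mathsf X_C$ and $V=\pm\mathsf Y_C\mathsf Z_B$, where $\mathsf Z_A$ and $\mathsf Z_B$ are the parities of $A$ and $B$.
Both are odd, and the first claim follows.

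Let $G_+$ and $G_-$ be the restrictions of $G$ to the indices $\{0,\ldots,m-1\}$ and $\{0,m,\ldots,2m-1\}$.
The eigenvalues of $G_+=i\Gamma$ are $\sin(2\pi l/m)$, which differ from $\pm1$ as $m$ is odd.
So $\psi_{AC}$ is invertible, and so is $\psi_B$, because $\dim B=\dim AC$.

The marginal $\psi_{AC}$ is a product of normal modes with eigenvalues $(1\pm\nu_l)/2$, and $\gamma_0$ is a linear combination of operators that flip one mode each.
The same holds on $CB$, where $V$ is the first Majorana operator of $CB$ times a phase and the parity of $CB$, which commutes with $\psi_{CB}$.
Since $\gamma'$ and $\gamma''$ are uncorrelated with the other operators, \eqref{eq:Jw} shows that the left-hand sides of \eqref{eq:JAC} and \eqref{eq:JCB} are
\[
J_w^\pm=4\left((1-w^2G_\pm^2)^{-1}\right)_{00}=4z\left((z-G_\pm)^{-1}\right)_{00}\;,\qquad z=1/w\;.
\]
Averaging the Fourier series
\[
\frac{1}{1-w^2\sin^2\varphi}=\frac{1}{\sqrt{1-w^2}}\sum_{j\in\mathbb{Z}}(-\varrho)^{|j|}e^{2ij\varphi}
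\]
over $\varphi=2\pi l/m$ gives \eqref{eq:JAC}.
Each $((z-G_\pm)^{-1})_{00}$ is a ratio of two principal minors of $z-G$.
Since $(z-G)^{-1}=(z-G)^T/(z^2-1)$, Jacobi's identity for complementary minors shows that the product of the two ratios is $1/(z^2-1)$.
Thus $J_w^+J_w^-=16/(1-w^2)$, which gives \eqref{eq:JCB}.
\end{proof}

For $0<\delta\le1/3$, let $\mathcal C_t$ be the channel on $AC$ that applies $e^{itU}$ with probability $1-2\delta$, applies $U$ with probability $\delta$, and applies a uniformly random Pauli operator to $C$ with probability $\delta$.
The noise serves to make a Fisher information finite.
Let $\psi^y$ be the density matrix of $e^{iyV}\psi$, and put
\[
\rho(y)=\Tr_B\psi^y\;,\qquad\tau(t,y)=\Tr_A\mathcal C_t(\psi^y)\;.
\]
\begin{lem}\label{lem:fisher}
At $t=y=0$ the states $\rho$ and $\tau$ are invertible, $J(\rho,\partial_y\rho)\le2\pi$, and for fixed $\delta$ we have $\limsup_{m\to\infty}J(\tau,\partial_t\tau)\le2\pi$.
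\end{lem}
\begin{proof}
We have $iV\psi=U\psi$ and $iU\psi=-V\psi$.
Hence $\partial_y\rho=\{U,\psi_{AC}\}$, and the first bound follows by integrating \eqref{eq:JAC}.
Moreover,
\[
\tau=(1-2\delta)\psi_{CB}+\delta\,V\psi_{CB}V+\tfrac\delta2\,1_C\otimes\psi_B\;,\qquad\partial_t\tau=-(1-2\delta)\{V,\psi_{CB}\}\;.
\]
Thus $\tau$ is invertible and $J_w(\tau,\partial_t\tau)$ is at most \eqref{eq:JCB}, which tends to $4/\sqrt{1-w^2}$.
Both $\tau^{-1/2}V\psi_{CB}$ and $\tau^{-1/2}\psi_{CB}V$ have Hilbert--Schmidt norm at most $\delta^{-1/2}$, so also $J_w(\tau,\partial_t\tau)\le4/\delta$.
Dominated convergence completes the proof.
\end{proof}

\subsection{The high-rate law}
We use quantum state redistribution \cite{YD}, combined with teleportation, in the following form.
Take many copies of a finite-dimensional pure state in which a sender holds $EC$, a receiver holds $B$, and the rest is held by others.
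With shared maximally entangled pairs and one classical message of any rate larger than $S(C|B)+S(C|E)$, the system $C$ can be moved to the receiver with vanishing error on the global state.
\begin{thm}[high-rate law with entanglement]\label{thm:main}
For any $\sigma^2>0$ and $N>0$, the function $D(R)$ of Definition \ref{defn:code} satisfies
\[
\lim_{R\to\infty}R^2\,D(R)=\frac{\pi^2}4\,N\;.
\]
\end{thm}
\begin{proof}
By Theorem \ref{thm:converse} and the monotonicity of $D(R)$, it suffices to construct, for integers $h\to\infty$, codes with sum rate at most $(\pi+o(1))h$ and distortion at most $(1+o(1))/(4h^2)$.
Given $h$, we choose in this order $\delta$ small, $m$ large, $L$ large and $n$ large.
We first describe a protocol for one sample in which each agent sends a qubit, and then compress it.

\emph{The protocol.}
Let $\tilde Y_i$ and $\tilde X$ be $Y_i$ and $X$ clipped to $[-h,h]$ and rounded to a multiple of $h^{-2}$.
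Both roundings have mean square error $O(h^{-4})$.
The CEO holds a register $P$ of spin $h^4/2$ with spin operators $\mathsf S_x,\mathsf S_y,\mathsf S_z$.
Let $|p\rangle$ be the eigenvector of $2\mathsf S_z/h$ with eigenvalue $p$, and let $\sum_pc_p|p\rangle$ be the state polarized along $x$.
Then $\sum_p|c_p|^2p^2=h^2$.
Put
\[
a=\sqrt{\frac{h}{2L}}\;,\qquad b=\frac1{\sqrt{2hL}}\;.
\]
The shared state is
\begin{equation}\label{eq:shared}
\sum_pc_p\,|p\rangle\otimes\bigotimes_{i=1}^Le^{ibpV_i}|\psi\rangle_{A_iC_iB_i}\;,
\end{equation}
where agent $i$ holds $A_iC_i$ and the CEO holds $B_0=PB_1\ldots B_L$.
Agent $i$ applies $\mathcal C_{a\tilde Y_i}$ and sends $C_i$.
The CEO applies $e^{-ibpV_i}$ to each $C_iB_i$, controlled on $p$, and obtains $\hat X$ by measuring $-\mathsf S_y/h^3$.

\emph{The distortion.}
Each agent multiplies the $(p,p')$ entry of the state of $P$ by a factor, which is an average over the branches of its channel.
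Put $t=a\tilde Y_i$, $y=bp$ and $y'=bp'$.
Since $e^{-iyV}e^{itU}e^{iyV}=\cos t+i\sin t\;Ue^{2iyV}$, by Lemma \ref{lem:state} the branch $e^{itU}$ contributes
\[
\cos^2t+i\sin t\cos t\,(\sin2y-\sin2y')+\sin^2t\,\cos2(y-y')\;.
\]
The branches that anticommute with $V$ have total probability $3\delta/2$ and contribute $\cos2(y-y')$.
The others contribute $1$.
The factor does not depend on $m$, and equals
\[
1+\frac1L\left(i(1-2\delta)(p-p')\,\tilde Y_i-\frac{3\delta\,(p-p')^2}{2h}\right)+O(L^{-2})\;.
\]
Let $\bar X=\E[\tilde Y_1|X]$.
By the law of large numbers, for $L\to\infty$ and then $\delta\to0$ the state of $P$ tends to $\sum_pc_pe^{ip\bar X}|p\rangle$.
In this state $\hat X$ has mean $\frac h2\sin(2\bar X/h)$ and variance at most $1/(4h^2)$.
The mean differs from $X$ by $O(h^{-4})$ in mean square.
For small $\delta$ and all large $L$ the distortion is therefore at most $1/(4h^2)+O(h^{-4})$, whatever $m$ is.

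\emph{The rate.}
Purify the finite-valued variables $\tilde Y_1,\ldots,\tilde Y_L$ with a reference system that holds a copy of all of them, and dilate the channel of agent $i$ with a register $K_i$.
The agent keeps $E_i=A_iK_i\tilde Y_i$.
On $n$ copies of this pure state, redistribute $C_1,\ldots,C_L$ to the CEO in turn.
No operation of an agent depends on another agent's message, so the messages can be sent simultaneously.
Measuring the reference commutes with the protocol and restores the classical inputs.
We thus obtain a code as in Definition \ref{defn:code}.
Since each component of $\hat X$ is bounded, its distortion tends to the one computed above as $n\to\infty$.
Its sum rate can be any number larger than
\[
R_*=S(C_1\ldots C_LB_0)-S(B_0)+\sum_iS(C_i|E_i)\;.
\]

Once $P$ is traced out, the state is a mixture over a classical variable $p$ with law $|c_p|^2$, independent of the source.
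We mark with ``in'' the entropies in the state \eqref{eq:shared}.
Purity, subadditivity and concavity give
\begin{align*}
S(C_1\ldots C_LB_0)&\le2\ln(h^4+1)+S(\tilde X)+\sum_iS(C_iB_i|p\,\tilde X)\;,\\
S(B_0)&=S(A_1C_1\ldots A_LC_L)_{\mathrm{in}}\ge\sum_iS(A_iC_i|p)_{\mathrm{in}}\;,\\
S(C_i|E_i)&=S(A_iC_i)_{\mathrm{in}}-S(A_iK_i|\tilde Y_i)\le S(A_iC_i)_{\mathrm{in}}-S(C_iB_i|p\,\tilde Y_i)\;.
\end{align*}
Since $S(\tilde X)=O(\ln h)$,
\[
R_*\le O(\ln h)+L\,I(p:A_1C_1)_{\mathrm{in}}+L\,I(\tilde Y_1:C_1B_1|p\,\tilde X)\;.
\]
The Holevo information of an ensemble is at most its average relative entropy with respect to any fixed state.
For fixed $h$, $\delta$ and $m$, the expansion \eqref{eq:KM} gives, as $L\to\infty$,
\begin{align*}
L\,I(p:A_1C_1)_{\mathrm{in}}&\le L\,\E\,S\big(\rho(bp)\,\|\,\rho(0)\big)\to\frac h4\,J(\rho,\partial_y\rho)\;,\\
L\,I(\tilde Y_1:C_1B_1|p\,\tilde X)&\le L\,\E\,S\big(\tau(a\tilde Y_1,bp)\,\|\,\tau(a\tilde X,bp)\big)\\
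&\to\frac h4\,J(\tau,\partial_t\tau)\;\E(\tilde Y_1-\tilde X)^2\;.
\end{align*}
By Lemma \ref{lem:fisher} we can choose $m$ such that both Fisher informations are at most $2\pi+1/h$.
Since $\E(\tilde Y_1-\tilde X)^2=1+O(h^{-2})$, for large $L$ we get $R_*\le\pi h+O(\ln h)$.
\end{proof}
\begin{rem}
By teleportation and superdense coding, quantum messages of total dimension $e^{nQ}$ are equivalent to classical messages of sum rate $2Q$ when entanglement is free.
With quantum messages the optimal distortion is therefore asymptotic to $\pi^2N/(16Q^2)$.
\end{rem}

\section{Conclusions}\label{sec:concl}
We have determined the high-rate behavior of the quadratic Gaussian CEO problem with finite-dimensional entanglement and an unrestricted number of agents (Theorem \ref{thm:main}).
With separate entanglement between each agent and the CEO, the Entropy Power Inequality with quantum conditioning preserves the classical law $N/(2R)$.
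With general entanglement the law becomes $\pi^2N/(4R^2)$.
The Entropy Power Inequality is still part of the sharp converse, but it is applied to the source and an independent copy of it, whose conditional independence no shared state can spoil.

Three questions remain open.
We do not know $D(R)$ at finite $R$, nor the rate region for a fixed number of agents, although \eqref{eq:sumrule} is a constraint in both cases.
We have not estimated how many agents are needed to approach the constant $\pi^2/4$.
Finally, our code entangles the agents with the CEO.
The converse also covers entanglement among the agents alone, but we do not know whether the same constant can be reached in that case.

\end{document}
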